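\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Tree}{\operatorname{Tree}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Width}{\operatorname{Width}}

\title{The optimal exponent for proving uncolourability\\ of large random graphs by backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor in the exponent, the size of the smallest backtracking proof that a random graph with $N$ vertices and average degree $c$ is not $k$-colourable. For fixed $k\ge3$ and fixed, sufficiently large $c$, this size is $\exp\Theta_k\big(N/(c^{(k-1)/(k-2)}\ln c)\big)$ with high probability as $N\to\infty$. The lower bound holds for every branching heuristic and for tree-like resolution, and the minimal resolution width has the order of the exponent. For three colours, the known bounds on the growth exponent were of orders $c^{-3-o(1)}$ and $c^{-2}$. The true order is $1/(c^2\ln c)$, and a simple colour-symmetric heuristic attains it. The main step is a list-colouring theorem. It shows that graphs of bounded degree and large girth, whose small subgraphs are nearly forests, are $k$-colourable when their maximum average degree is bounded away from $2(k-1)$ from below.
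\end{abstract}

\section{Introduction}

A graph that can be coloured with $k$ colours has a short certificate of this fact, namely a colouring. For an uncolourable graph the classical certificate is the record of an exhaustive search, such as the one carried out by the Davis--Putnam--Logemann--Loveland (DPLL) procedure \cite{DLL}. Its size depends on the heuristic that selects the next vertex. Random graphs are the standard ground on which such heuristics are compared. We consider the graph $G(N,c/N)$, in which each pair among $N$ vertices is an edge with probability $c/N$, independently. Throughout, $k$ and $c$ are fixed, and `with high probability' (w.h.p.) refers to the limit $N\to\infty$.

Ein-Dor and Monasson \cite{EM} studied the Greedy List algorithm for three colours (3-GL), which always branches on a random most constrained vertex. They predicted a running time $2^{N\omega(c)}$, with $\omega(c)\sim 3\ln2/(2c^2)$ at large $c$. Monasson \cite{Mon} later obtained this exponent for the expected size of the search tree, and the order $c^{-\alpha}$ for $k$ colours, where
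\[
\alpha=\frac{k-1}{k-2}.
\]
The authors of \cite{EM} asked what can be gained with other heuristics, for instance by favouring high degrees or by breaking the symmetry between colours. Our purpose is to answer this question for all heuristics at once.

The best bounds we know of are due to Beame, Culberson, Mitchell and Moore \cite{BCMM}. They gave backtracking refutations of size $\exp O(N/c^{\alpha})$. They also proved, for every $\delta>0$, the lower bound $\exp\Omega(N/c^{k/(k-2)+\delta})$ for DPLL and $\exp\Omega(N/c^{2k/(k-2)+\delta})$ for general resolution. For three colours this leaves the power of $1/c$ in the DPLL exponent between $2$ and $3$. Exponential lower bounds have since been extended to polynomial calculus \cite{CRNPR}, without improving this power. We show that, for large fixed $c$, the optimal DPLL exponent has order
\[
\frac{1}{c^{\alpha}\ln c}.
\]
Thus no heuristic improves the power found in \cite{EM}. A factor of order $\ln c$ can be gained, and no more.

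The main obstacle is a question of graph theory. An uncolourable subgraph on $s$ vertices gives a search tree with at most $k^s$ leaves. A lower bound must therefore show that all subgraphs of the relevant size are colourable. The classical argument of Erd\H os \cite{Erd}, on which \cite{BCMM} builds, finds vertices of degree less than $k$. It works for subgraphs with fewer than $k/2$ edges per vertex, hence up to about $N/c^{k/(k-2)}$ vertices. To reach $N/c^\alpha$ one must colour subgraphs with almost $k-1$ edges per vertex. For $k=3$, the theory of critical graphs reaches $5/3$ edges per vertex \cite{KY}, and slightly more at girth five \cite{LP}, whereas we need $2$. For triangle-free graphs and $k\to\infty$ it reaches $k-o(k)$ \cite{KS}. In the other direction, there are graphs of any girth and maximum average degree at most $2(k-1)$ that are not $k$-colourable \cite{AKRWZ}. We reach every density below $k-1$, for every $k\ge3$, by using that the much smaller subgraphs of a random graph are nearly forests.

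The scale $N/(c^\alpha\ln c)$ has appeared before. Feige, Krivelevich and Reichman \cite{FKR} showed that it is the size of the smallest contagious set for bootstrap percolation with threshold $k-1$. Our upper bound adapts their construction so that it works on all branches of a search tree, and we use their edge count in the lower bound. That count limits what can be deduced by propagating forced colours. Our colouring theorem shows that other resolution inferences do no better in width, up to a constant factor.

Section \ref{sec:desc} describes the algorithms and states the results. The upper bound is proved in section \ref{sec:upper}, the colouring theorem in section \ref{sec:thin}, and the lower bound in section \ref{sec:lower}. Section \ref{sec:disc} discusses what remains open.

\section{Description of the Colouring Algorithms}\label{sec:desc}

\subsection{Search trees and resolution}

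Let $G$ be a graph on $N$ vertices that is not $k$-colourable. Given a proper partial colouring, the \emph{list} of an uncoloured vertex consists of the colours absent from its neighbours. A vertex with a list of size $j$ is a \emph{$j$-colour vertex}. A \emph{search tree} is built from the empty colouring as follows.
\begin{itemize}
\item If some list is empty, the node is a leaf (a contradiction).
\item Otherwise an uncoloured vertex is selected, by any rule whatever, and the node has one child for each colour in its list. A node with two or more children is a \emph{split}.
\end{itemize}
Let $B(G)$ be the least number of leaves of a search tree.

More general procedures work with the usual formula in the variables $p_{v,i}$, meaning that $v$ has colour $i$. Its clauses are $p_{v,1}\vee\dots\vee p_{v,k}$ and $\bar p_{v,i}\vee\bar p_{v,j}$ $(i\ne j)$ for each vertex $v$, and $\bar p_{u,i}\vee\bar p_{v,i}$ for each edge $uv$. A resolution refutation derives the empty clause by inferring $C\vee C'$ from $C\vee p$ and $C'\vee\bar p$. Let $\Res(G)$ be the least number of clauses in a refutation, and $\Tree(G)$ the least number in a tree-like one. Every run of DPLL, and indeed every decision tree that finds a falsified clause, yields a tree-like refutation no larger than that tree. Let $\Width(G)$ be the minimum over refutations of the length of the longest clause.

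Ben-Sasson and Wigderson \cite{BW} proved that, for an unsatisfiable formula with $n$ variables, clauses of length at most $k$ and minimal refutation width $W$, tree-like refutations have size at least $2^{W-k}$, and general refutations have size $\exp\Omega((W-k)^2/n)$.

A search tree with $B$ leaves has at most $(N+1)B$ nodes. At each node, query $p_{v,1},\dots,p_{v,k}$ until one is true, where $v$ is the selected vertex or, at a leaf, a vertex with an empty list. This gives a decision tree that finds a falsified clause. Hence
\begin{equation}\label{eq:chain}
\Width(G)-k\ \le\ \log_2\Tree(G)\ \le\ \log_2B(G)+O_k(\ln N).
\end{equation}

\subsection{The Largest Cluster heuristic}

At a node that is not a leaf, the Largest Cluster (LC) heuristic selects a vertex as follows.
\begin{itemize}
\item If there is a 1-colour vertex, select it.
\item Otherwise rank the colours by decreasing number of vertices that carry them. Let $j\le k-2$ be the largest integer such that some uncoloured vertex has none of the first $j$ colours in its list. If $j<k-2$, select such a vertex with a shortest list.
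\item If $j=k-2$, all these vertices have the same list, made of the last two colours. Call the components of the subgraph they induce \emph{clusters}. Select a vertex of a non-bipartite cluster if there is one, and of a largest cluster otherwise.
\end{itemize}
After a split in a cluster, the first rule colours the whole cluster before the next split, unless a contradiction occurs. The work per node is polynomial in $N$. Ties may be broken arbitrarily. If they are broken at random, the heuristic is symmetric in the colours. For $k=3$ it always selects a most constrained vertex, so it belongs to the family of algorithms considered in \cite{EM}.

\subsection{Statement of the results}

Put
\[
\Lambda=\frac{N}{c^{\alpha}\ln c}.
\]

\begin{theorem}\label{thm:main}
For every $k\ge3$ there are positive constants $c_0,a_1,a_2$ such that, for every fixed $c\ge c_0$, the graph $G=G(N,c/N)$ is w.h.p.\ not $k$-colourable and each of
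\[
\ln B(G),\qquad \ln\Tree(G),\qquad \Width(G)
\]
lies between $a_1\Lambda$ and $a_2\Lambda$. Moreover, w.h.p.\ the search tree of the LC heuristic has at most $\ee^{a_2\Lambda}$ leaves, and $\ln\Res(G)\ge a_1N/(c^{\alpha}\ln c)^2$.
\end{theorem}

\begin{theorem}\label{thm:local}
Fix $k\ge3$ and $c\ge\ee^4$. W.h.p.\ every set of at most $\ee^{-9}N/c^{\alpha}$ vertices of $G(N,c/N)$ induces a $k$-colourable subgraph.
\end{theorem}

Both rest on a deterministic statement. Write $e(S)$ for the number of edges inside a vertex set $S$. A graph is \emph{$(a,N)$-thin} if it has at most $N$ vertices and
\[
e(S)\le\Big(1+\frac{a}{\ln(N/|S|)}\Big)|S|\qquad\text{whenever }0<|S|<N.
\]
Given lists $L(x)$, an \emph{$L$-colouring} is a proper colouring in which each vertex $x$ has a colour from $L(x)$.

\begin{theorem}\label{thm:thin}
For all integers $k,\Delta\ge3$, all $a>0$ and all $0<\eps\le1$ there are $g$ and $N_0$ with the following property. Let $N\ge N_0$, and let $H$ be an $(a,N)$-thin graph with maximum degree at most $\Delta$ and girth at least $g$. Let $L$ assign lists of sizes $\ell(x)\le k$ such that
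\begin{equation}\label{eq:slack}
e(S)\le\sum_{x\in S}\big(\ell(x)-1-\eps\big)\qquad\text{for every }S\subseteq V(H).
\end{equation}
Then $H$ has an $L$-colouring.
\end{theorem}

For lists of size $k$, condition \eqref{eq:slack} says that the maximum average degree is at most $2(k-1)-2\eps$. Long odd cycles with equal lists of size two show that $\eps$ cannot be zero.

\section{Study of the Largest Cluster algorithm}\label{sec:upper}

In this section $c$ is large in terms of $k$, and $N$ is large in terms of $c$. In particular $G$ is w.h.p.\ not $k$-colourable, by the first moment method. As in \cite{FKR}, we proceed in stages, during each of which the coloured sets double in size.

\subsection{Clusters in common neighbourhoods}

Let $I$ be the least integer with $2^I\ge64\ln c$, so that $2^I<128\ln c$. For $0\le i\le I$ put
\[
n_i=2^i\lceil\Lambda\rceil,\qquad m_i=\Big\lceil\frac{\ln c}{4k^2(I-i+1)}\Big\rceil .
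\]

\begin{lemma}\label{lem:clusters}
W.h.p.\ the following holds for all $0\le i\le I$ and all disjoint sets $A_1,\dots,A_{k-2}$ of size $n_i$. Let $U$ be the set of vertices outside their union that have a neighbour in each of them. Then $G[U]$ contains $2kn_i$ disjoint paths with $m_i$ vertices each. If $i=I$, it also contains an odd cycle.
\end{lemma}

\begin{proof}
Fix $i$ and the sets. Put $\mu=2^{-(k-2)(I-i)}$ and $u=\lfloor8\mu N/c\rfloor$. Since $\mu\ge(128\ln c)^{-(k-2)}$ and $n_i\le129N/c^\alpha$, we have
\begin{equation}\label{eq:room}
u/n_i\ge c^{1/(k-2)}(\ln c)^{-k}.
\end{equation}
As $cn_i/N\le1$, a given outside vertex has a neighbour in $A_j$ with probability at least $cn_i/(2N)\ge32\cdot2^{i-I}c^{-1/(k-2)}$. There are at least $N/2$ outside vertices. So $|U|$ is binomial with mean at least $2u$, and $|U|\ge u$ except with probability $\ee^{-u/4}$. Keep $u$ vertices of $U$. No pair among them has been examined.

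Make $\lfloor u/(2m_i)\rfloor$ attempts to build a path. An attempt starts at an unused vertex and moves repeatedly to an unused neighbour, until it has used $m_i$ vertices or is stuck. No pair is examined twice, and at least $u/2$ vertices are always unused. Given the past, a move therefore succeeds with probability at least $1-\ee^{-3\mu}\ge\mu/\ee$. Since $\ln(\ee/\mu)\le k(I-i+1)$, an attempt succeeds with probability at least $(\mu/\ee)^{m_i-1}\ge c^{-1/(4k)}$. By \eqref{eq:room}, the number of successes dominates a binomial variable of mean at least $c^{1/(2k)}n_i$. It is at least $2kn_i$ except with probability $\exp(-c^{1/(2k)}n_i/8)$.

For $i=I$ we have $u=\lfloor 8N/c\rfloor$, and the $u$ vertices induce a bipartite graph with probability at most $2^u\exp(-cu(u-2)/(4N))\le\ee^{-u}$.

There are at most $\binom{N}{n_i}^{k-2}\le\exp(3kn_i\ln c)$ choices of the sets. The union bound completes the proof.
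\end{proof}

\subsection{Growth of the search tree}

\begin{proposition}\label{prop:upper}
W.h.p.\ every branch of the LC search tree has $O_k(\Lambda)$ splits. Hence the tree has at most $\exp O_k(\Lambda)$ leaves.
\end{proposition}

\begin{proof}
Assume the conclusion of Lemma \ref{lem:clusters} and fix a branch. At a split, let $y$ be the size of the $(k-2)$th largest colour class. We count the splits other than the last one according to the value of $y$.

Suppose that $y<n_0$. Then exactly $j_0\le k-3$ classes have size at least $n_0$. Choose sets $A_1,\dots,A_{j_0}$ of size $n_0$ inside them, and complete the family with arbitrary disjoint sets of that size. No vertex of $U$ carries one of these $j_0$ colours, so fewer than $kn_0$ vertices of $U$ are coloured. Thus $U$ has an uncoloured vertex, and $j\ge j_0$ in the LC rule. The split therefore adds a vertex to a class of size less than $n_0$. This happens at most $kn_0$ times.

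Suppose that $n_i\le y<2n_i$ with $i<I$. Choose $A_1,\dots,A_{k-2}$ of size $n_i$ in the first $k-2$ classes. The coloured vertices of $U$ lie in the last two classes, so there are fewer than $4n_i$ of them. One of the paths is thus entirely uncoloured, and some cluster has at least $m_i$ vertices. As the split is not the last one, it is made in a largest cluster, and this cluster is coloured before the next split. So some class of size less than $2n_i$ gains at least $m_i/2$ vertices. This happens at most $4n_i/m_i+1$ times for each colour.

Suppose finally that $y\ge n_I$. Choosing the sets in the same way, we find an odd cycle in $U$. Only two colours are allowed on it, so it is not entirely coloured. If it were partly coloured, one of its uncoloured vertices would have a list of size at most one, which is impossible at a split. So the cycle lies in a cluster, and the split is the last one.

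The total number of splits is at most
\[
1+kn_0+k\sum_{i<I}\Big(\frac{4n_i}{m_i}+1\Big)\le1+kn_0+kI+\frac{16k^3n_I}{\ln c}\sum_{d\ge1}\frac{d+1}{2^d}.
\]
This is $O_k(\Lambda)$ because $n_I\le128\,n_0\ln c$.
\end{proof}

\subsection{Comparison with the unbiased heuristic}

The exponent in \cite{Mon} concerns an expectation, which rare graphs could dominate. For completeness we check that the gain of a factor $\ln c$ also holds for the median. The argument combines the queue estimate of \cite{AM} with Knuth's random branch \cite{Knu}.

\begin{proposition}\label{prop:GL}
Let $k=3$ and let $c$ be large and fixed. With probability at least $1-1/(4c)-o(1)$, the search tree obtained by always selecting a uniformly random most constrained vertex has at least $2^{N/(17c^2)}$ leaves.
\end{proposition}

\begin{proof}
Descend the tree for $n=\lfloor N/(8c^2)\rfloor$ steps, choosing a uniformly random child each time. Expose the edges at a vertex only when it is coloured. Stop early at a contradiction, or when more than $N/(4c)$ edges have been found. The latter has probability $o(1)$.

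Before stopping, the number of 1-colour vertices created in a step is dominated by a binomial variable of mean at most $1/4$. Let $q_t$ be the number of 1-colour vertices at time $t$, set to zero after stopping. Then $\E\,2^{q_{t+1}}\le\ee^{1/4}(1+\E\,2^{q_t})/2$. By induction $\E\,2^{q_t}\le2$, so $\E\,q_t\le1$. A contradiction needs an edge from the current vertex to a 1-colour vertex, so one occurs with probability at most $nc/N\le1/(8c)$. W.h.p.\ at most $n/2$ 1-colour vertices are created in all.

Thus a random branch has at least $n/2$ splits with probability at least $1-1/(8c)-o(1)$. By Markov's inequality, with the stated probability the tree is one in which such branches have total probability at least $1/2$. Each has probability at most $2^{-n/2}$, so there are at least $2^{n/2-1}$ of them.
\end{proof}

\section{Colouring of thin graphs}\label{sec:thin}

We now prove Theorem \ref{thm:thin}. Its hypotheses survive the deletion of edges. We may therefore assume, for a contradiction, that $H$ has no $L$-colouring, while $H'=H-u_0v_0$ has an $L$-colouring $\sigma$ for some edge $u_0v_0$. Write $V=V(H)$.

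The plan is to erase $\sigma$ on a set $X$ of $o(N)$ vertices that contains $u_0$ and $v_0$. Such a set is nearly a forest. It can be recoloured if each of its vertices keeps two available colours, and suitably placed vertices keep all their colours. Freeing a colour at one vertex may require erasing many others, which creates new cycles in $X$. We control this feedback with a weight function.

Condition \eqref{eq:slack} gives $\ell(x)\ge2$ for all $x$, and
\begin{equation}\label{eq:conn}
\sum_{x\in S}(\ell(x)-2)\ge\eps|S|-1\qquad\text{if $H[S]$ is connected.}
\end{equation}
Thinness gives, for every $\gamma>0$,
\begin{equation}\label{eq:thin}
e(S)\le(1+\gamma)|S|\qquad\text{if }|S|\le\ee^{-a/\gamma}N.
\end{equation}
All constants in this section depend only on $k,\Delta,a,\eps$. The first ones are
\[
\theta=2^{\eps/(3k)},\qquad K=\frac{2\Delta}{1-\theta^{-1}},\qquad C_1=\frac{4(\theta^2K)^{1/\eps}}{1-\theta^{-1}},
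\]
a positive integer $h$ with $\theta^h\ge2KC_1$, and $\gamma_0=1/(6h+8)$. We shall choose $g>2h+3$ and $N_0$ in section \ref{sec:repair}.

\subsection{Loose sets}

Let $J$ be a subgraph of $H'$. A set $X\subseteq V(J)$ is \emph{loose in $J$} if for every $x\in X$ there is a colour $b\in L(x)\setminus\{\sigma(x)\}$ such that all neighbours of $x$ in $J$ of colour $b$ belong to $X$. `Loose' alone means loose in $H'$. Unions of sets loose in $J$ are loose in $J$, and so are their components. The following is also immediate from the definition.
\begin{itemize}
\item[$(*)$] Let $X$ be loose in $H'[S]$. For each $H'$-neighbour of $X$ outside $S$, add to $X$ a loose set containing that neighbour. The result is loose.
\end{itemize}

Our first step counts Kempe chains, as in the edge bound for uniquely colourable graphs \cite{Xu}. Its iteration is akin to the whitening of a colouring \cite{Par}.

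\begin{lemma}\label{lem:peel}
There is a constant $M$ such that all but at most $\ee^{-a/\gamma_0}N$ vertices belong to a loose set of size at most $M$.
\end{lemma}

\begin{proof}
For nonempty $S\subseteq V$, form a multigraph whose nodes are the pairs $(x,b)$ with $x\in S$ and $b\in L(x)\setminus\{\sigma(x)\}$. For each edge $xy$ of $H'[S]$, consider the pairs $(x,\sigma(y))$ and $(y,\sigma(x))$. Join them if both are nodes. If only one is a node, put a loop on it.

By \eqref{eq:slack} the nodes outnumber the edges by at least $\eps|S|$. So at least $\eps|S|$ components are trees, without loops. There are at most $k|S|$ nodes, so at least $\eps|S|/2$ of these trees have at most $2k/\eps$ nodes. The first coordinates of the nodes of such a tree form a set loose in $H'[S]$. Indeed, if $(x,b)$ is in the tree and $y\in S$ is a neighbour of $x$ of colour $b$, then $(y,\sigma(x))$ is in the tree as well. Each vertex occurs in at most $k$ nodes, so these sets cover at least $\eps|S|/(2k)$ vertices.

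Start with $S_0=V$, and obtain $S_{i+1}$ from $S_i$ by removing the covered vertices. Then $|S_i|\le(1-\eps/(2k))^iN$. By $(*)$ and induction, every vertex outside $S_i$ lies in a loose set of size at most $M_i$, where $M_0=0$ and $M_{i+1}=(2k/\eps)(1+\Delta M_i)$. A constant number of rounds suffices.
\end{proof}

Let $Q$ be the set of exceptional vertices in Lemma \ref{lem:peel}. We decompose it by removing leaves and long paths, in the manner of tree contraction \cite{MR}.

\begin{lemma}\label{lem:forest}
The edges of $H'[Q]$ can be partitioned into a rooted forest $F$ on $Q$ and a matching, so that any two distinct matched vertices are at distance greater than $h$ in $F$.
\end{lemma}

\begin{proof}
We claim that, for nonempty $S\subseteq Q$, the graph $H'[S]$ has a vertex of degree at most one or a path of $2h+2$ vertices of degree two. Suppose that its minimum degree is at least two. By \eqref{eq:thin} it has at most $(1+\gamma_0)|S|$ edges. So at most $2\gamma_0|S|$ vertices have degree three or more, and their degrees sum to at most $6\gamma_0|S|$. Deleting them leaves cycles and at most $3\gamma_0|S|$ paths. A cycle is long enough, by the girth. If there is none, some path has at least $(1-2\gamma_0)/(3\gamma_0)=2h+2$ vertices. This proves the claim.

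Starting from $S=Q$, remove such vertices and paths until nothing is left. A vertex of degree at most one takes its remaining neighbour, if any, as its parent. On a path, put the middle edge in the matching, and let the parent of each vertex be its neighbour in the direction away from the middle. By the girth, the parents of the two ends lie outside the path, and are removed later. So the parent edges form a rooted forest, and every edge has been assigned.

A matched vertex and its first $h$ ancestors form one half of a removed path. These halves are pairwise disjoint. Two matched vertices within distance $h$ in $F$ would have a common ancestor in both of their halves.
\end{proof}

\subsection{The weight function}

Put $\rho=\theta^{-1}+\Delta/K<1$ and
\[
m(N)=\sum_{t\ge0}\min\{\Delta^t,\rho^tN\}.
\]
By dominated convergence, $m(N)=o(N)$.

\begin{lemma}\label{lem:weight}
There is a function $\phi:V\to[1,m(N)]$ such that
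\begin{itemize}
\item[(i)] $\phi(y)\le K\phi(x)$ whenever $x$ and $y$ are adjacent in $H$;
\item[(ii)] the weights of the children in $F$ of any $x\in Q$ sum to at most $\theta\phi(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Define a matrix indexed by $V$ by
\[
A(x,y)=\theta^{-1}\mathbf 1[x\text{ is the parent of }y]+K^{-1}\mathbf 1[xy\in E(H)].
\]
Its column sums are at most $\rho$ and its row sums are at most $\Delta$. So every entry of $A^t\mathbf 1$ is at most $\min\{\Delta^t,\rho^tN\}$. Put $\phi=\sum_{t\ge0}A^t\mathbf 1$. Then $\phi=\mathbf 1+A\phi$, which gives (i) and (ii).
\end{proof}

Write $\phi(S)=\sum_{x\in S}\phi(x)$. A vertex of $Q$ need not lie in a loose set of bounded size. The next lemma shows that the cost is nevertheless bounded relative to the weight of the vertex.

\begin{lemma}\label{lem:cost}
There is a constant $C_2$ such that every $x\in V$ lies in a loose set $R(x)$ with $\phi(R(x))\le C_2\phi(x)$.
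\end{lemma}

\begin{proof}
If $x\notin Q$, let $R(x)$ be a connected loose set of size at most $M$ that contains $x$. By (i), its weight is at most $MK^M\phi(x)$. For $x\in Q$ we proceed in three steps.

\emph{The forest.} We claim that $x$ lies in a set $T(x)$, loose in $F$, with
\begin{equation}\label{eq:tree}
\sum_{y\in T(x)}\theta^{d_F(x,y)}\phi(y)\le C_1\phi(x),
\end{equation}
where $d_F$ is the distance in $F$. Walk up from $x$ to the first vertex $x^*$, possibly $x$ itself, that is a root or has $\ell(x^*)\ge3$. The $j$ vertices passed before $x^*$ have lists of size two, so $j\le1/\eps$ by \eqref{eq:conn}.

For each $y\in Q$ choose a colour $\tau(y)\in L(y)\setminus\{\sigma(y)\}$. If $x^*$ has a parent, let $\tau(x^*)$ be a fixed colour different from that of the parent. This is possible since $\ell(x^*)\ge3$ in that case. Make all other choices independently and uniformly. Let $T$ be the set of vertices reachable from $x$ by steps $y\to y'$ along edges of $F$ with $\sigma(y')=\tau(y)$. Then $T$ is loose in $F$, and it lies in the subtree rooted at $x^*$.

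Let $d=d_F(x,y)$. The event $y\in T$ prescribes $\tau$ on the first $d$ vertices of the path from $x$ to $y$. By \eqref{eq:conn}, at least $(\eps d-1)/k$ of them have lists of size three or more, and at most one of these is $x^*$. Hence
\[
\Pr(y\in T)\le2^{1-(\eps d-1)/k}\le4\theta^{-3d}.
\]
The vertices $i$ levels below $x^*$ have $d\ge i-j$. By (i) and (ii), their total weight is at most $\theta^iK^j\phi(x)$. So the sum in \eqref{eq:tree}, taken over $T$, has expectation at most
\[
\sum_{i\ge0}4\theta^{-2(i-j)}\theta^iK^j\phi(x)\le C_1\phi(x).
\]
Some outcome therefore satisfies \eqref{eq:tree}. Fix such a set $T(x)$ for every $x\in Q$.

\emph{The matching.} Let $Z_0=\{x\}$, and let $Z_1$ be the set of partners of the matched vertices in $T(x)$. For $i\ge1$, let $Z_{i+1}$ be the set of partners of the matched vertices in $\bigcup_{z\in Z_i}(T(z)\setminus\{z\})$. By \eqref{eq:tree} and (i), $\phi(Z_1)\le KC_1\phi(x)$. For $i\ge1$ each $z\in Z_i$ is matched, so all other matched vertices are at distance more than $h$ from it. Therefore
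\[
\phi(Z_{i+1})\le KC_1\theta^{-h}\phi(Z_i)\le\tfrac12\phi(Z_i).
\]
Let $Y$ be the union of the sets $T(z)$ over $z\in\bigcup_{i\ge0}Z_i$. Then $\phi(Y)\le C_1(1+2KC_1)\phi(x)$. The set $Y$ is loose in $F$ and contains the partner of each of its matched vertices. So it is loose in $H'[Q]$.

\emph{The rest of the graph.} Obtain $R(x)$ by adding to $Y$ the set $R(y)$ for every neighbour $y\notin Q$ of $Y$. It is loose by $(*)$, and its weight is at most $(1+\Delta MK^{M+1})\phi(Y)$.
\end{proof}

\subsection{Growth of the erased set}\label{sec:repair}

Put $r_0=\lceil2/\eps\rceil$ and $r=r_0+\lceil17\Delta^2/\eps^2\rceil$. For $z\in V$, let $R^+(z)$ be the union of the sets $R(y)$ over all $y$ within distance $r+1$ of $z$ in $H$. It is loose, and
\[
\phi(R^+(z))\le C_3\phi(z),\qquad C_3=C_2(1+\Delta K)^{r+1}.
\]
Let $\gamma=\min\{\eps/8,\,1/(4C_3)\}$ and $\eta=\ee^{-a/\gamma}$. We now fix $g>\max\{2h+3,\,1/\gamma\}$, and $N_0$ such that $4C_2\,m(N)\le\eta N$ for all $N\ge N_0$.

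Order $V$ by increasing weight, breaking ties once and for all. A \emph{pivot} of $X\subseteq V$ is a vertex that is the least vertex of some cycle of $H[X]$. Let $P(X)$ be the set of pivots. It meets every cycle of $H[X]$, and it can only grow when $X$ grows.

\begin{lemma}\label{lem:pivot}
If $|X|\le\eta N$, then $\phi(P(X))\le2\gamma\,\phi(X)$.
\end{lemma}

\begin{proof}
For $t\ge0$ let $X_t=\{x\in X:\phi(x)>t\}$. Build $H[X_t]$ by inserting its vertices in decreasing order. Each pivot of $X$ closes a cycle when it is inserted. So $|P(X)\cap X_t|$ is at most the cycle rank of $H[X_t]$, which is the sum of $e(S)-|S|+1$ over its components $S$. Trees contribute nothing. Any other component has at least $g>1/\gamma$ vertices, and contributes at most $\gamma|S|+1\le2\gamma|S|$ by \eqref{eq:thin}. Thus $|P(X)\cap X_t|\le2\gamma|X_t|$. Now integrate over $t$.
\end{proof}

Start with $X=R(u_0)\cup R(v_0)$, which has weight at most $2C_2m(N)$. As long as some pivot $z$ of $X$ has $R^+(z)\not\subseteq X$, add $R^+(z)$ to $X$.

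We claim that $\phi(X)\le4C_2m(N)$ throughout. If this holds before a step, then $|X|\le\eta N$. Every vertex $z$ used so far, including the new one, is a pivot of $X$. By Lemma \ref{lem:pivot}, the enlarged set has weight at most
\[
2C_2m(N)+C_3\phi(P(X))\le2C_2m(N)+\tfrac12\phi(X)\le4C_2m(N).
\]
The process thus ends with a loose set $X$ of size at most $\eta N$. This set contains $u_0$, $v_0$, and all vertices within distance $r+1$ of $P(X)$.

\subsection{Recolouring of the erased set}

For $x\in X$, obtain $L'(x)$ from $L(x)$ by deleting the colours that $\sigma$ gives to the neighbours of $x$ outside $X$. Since $X$ is loose and contains both $u_0$ and $v_0$, the list $L'(x)$ contains $\sigma(x)$ and at least one more colour. Moreover $L'(x)=L(x)$ for all $x$ within distance $r$ of $P(X)$.

An $L'$-colouring of $H[X]$, together with $\sigma$ outside $X$, would be an $L$-colouring of $H$. So there is a minimal set $Y\subseteq X$ such that $H[Y]$ has no $L'$-colouring. By minimality $H[Y]$ is connected, and its degrees satisfy $d_Y(y)\ge|L'(y)|\ge2$. It contains a cycle, so $|Y|\ge g$ and $Z=P(X)\cap Y$ is nonempty. As $Y\setminus Z$ induces a forest,
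\begin{equation}\label{eq:excess}
\sum_{y\in Y}(d_Y(y)-2)=2(e(Y)-|Y|)\le2\Delta|Z|.
\end{equation}

Let $Y_i$ be the set of vertices within distance $i$ of $Z$ in $H[Y]$, and let $r_0\le i\le r$. Every component of $H[Y_i]$ contains a ball of radius $i$ of $H[Y]$, so it has at least $\min\{i+1,g\}\ge2/\eps$ vertices. On $Y_i$ we have $d_Y(y)\ge\ell(y)$. Applying \eqref{eq:conn} to each component gives
\begin{equation}\label{eq:ball}
\sum_{y\in Y_i}(d_Y(y)-2)\ge\frac\eps2|Y_i|.
\end{equation}
By \eqref{eq:thin}, the number of edges from $Y_i$ to $Y\setminus Y_i$ is
\[
\sum_{y\in Y_i}d_Y(y)-2e(Y_i)\ge\Big(\frac\eps2-2\gamma\Big)|Y_i|\ge\frac\eps4|Z|.
\]
Hence $|Y_{i+1}|\ge|Y_i|+\eps|Z|/(4\Delta)$, and so $|Y_r|\ge17\Delta|Z|/(4\eps)$. For $i=r$, the sum in \eqref{eq:ball} is then at least $17\Delta|Z|/8$. This contradicts \eqref{eq:excess}, whose terms are all nonnegative. Theorem \ref{thm:thin} is proved.\qed

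\section{Lower bound for all heuristics}\label{sec:lower}

Fix $k\ge3$ and $c\ge\ee^4$, let $G=G(N,c/N)$, and put
\[
\eps=\frac1{\ln c},\qquad s=\frac{\ee^{-8}N}{c^\alpha},\qquad w=\frac{\eps s}{4k}=\frac{\ee^{-8}}{4k}\Lambda .
\]

\subsection{Sparseness of the random graph}

\begin{lemma}\label{lem:sparse}
W.h.p.\ $G$ is $(c,N)$-thin, and $e(S)\le(k-1-2\eps)|S|$ for every $S$ with $|S|\le s$.
\end{lemma}

\begin{proof}
By the Chernoff bound, the probability that some set of $n$ vertices spans at least $\beta n$ edges is at most
\begin{equation}\label{eq:first}
\Big(\frac{\ee N}{n}\Big)^n\Big(\frac{\ee cn}{2\beta N}\Big)^{\beta n}
=\Big[\ee\Big(\frac nN\Big)^{\beta-1}\Big(\frac{\ee c}{2\beta}\Big)^\beta\Big]^n .
\end{equation}

For thinness take $\beta=1+c/\ln(N/n)$. Since $(\ee c/(2\beta))^\beta\le\ee^{c/2}$ for all $\beta>0$, the bracket is at most $\ee^{1-c/2}\le\ee^{-1}$. For fixed $n$, a violation needs at least $n+1$ edges on $n$ vertices, which has probability $O(1/N)$. So the sum over $n$ of the probabilities of a violation tends to zero.

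For the second claim take $\beta=k-1-2\eps\ge3/2$ and $n\le s$. Then $\ee/(2\beta)<1$ and $c^{\beta-\alpha(\beta-1)}=c^{2\eps/(k-2)}\le\ee^2$. The bracket in \eqref{eq:first} is thus at most $\ee^3(nc^\alpha/N)^{1/2}$. This is at most $\ee^{-1}$, and it tends to zero for fixed $n$. The sum over $n$ again tends to zero.
\end{proof}

Choose a constant $\Delta\ge3$ so large that
\[
3cN/\Delta\le\min\{w,\ \eps\,\ee^{-3c}N/k\}.
\]
Let $g$ and $N_0$ be given by Theorem \ref{thm:thin} for $k,\Delta,\eps$ and $a=c$. Let $V_0$ be the set of vertices that have degree greater than $\Delta$ or lie on a cycle shorter than $g$. W.h.p.\ $G$ has at most $cN$ edges, and the expected number of vertices on short cycles is bounded. So w.h.p.\ $|V_0|\le3cN/\Delta$. From now on we assume this, the conclusion of Lemma \ref{lem:sparse}, and $N\ge N_0$.

\subsection{Extension of partial colourings}

We enlarge every small vertex set to one whose colourings can all be extended. The construction is the closure with respect to a predimension \cite{Hru}. The function
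\[
f(X)=(k-1-\eps)|X|-e(X)
\]
is submodular, that is, $f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$. By Lemma \ref{lem:sparse}, $f(X)\ge\eps|X|$ when $|X|\le s$.

Let $|U|\le w$. A \emph{minimizer for $U$} is a set that minimizes $f$ among the sets $X\supseteq U\cup V_0$ of size at most $s$. Every minimizer satisfies
\begin{equation}\label{eq:clsize}
|X|\le f(U\cup V_0)/\eps\le k|U\cup V_0|/\eps\le s/2 .
\end{equation}
Suppose that $U\subseteq U'$ and $|U'|\le w$, and let $X$ and $X'$ be minimizers for $U$ and $U'$. Then $|X\cup X'|\le s$ and $f(X\cap X')\ge f(X)$. By submodularity, $X\cup X'$ is a minimizer for $U'$. Taking $U'=U$ shows that there is a unique maximal minimizer for $U$, which we call $\cl(U)$. The general case then gives $\cl(U)\subseteq\cl(U')$.

\begin{lemma}\label{lem:extend}
The graph $G[\cl(\emptyset)]$ is $k$-colourable. If $|U|\le w$, then every proper $k$-colouring of $G[\cl(U)]$ extends to $G[X']$, for every $X'\supseteq\cl(U)$ with $|X'|\le s$.
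\end{lemma}

\begin{proof}
By \eqref{eq:clsize}, $|\cl(\emptyset)|\le k|V_0|/\eps\le\ee^{-3c}N$. By thinness, every subgraph of $G[\cl(\emptyset)]$ has average degree at most $8/3$, and so has a vertex of degree at most two. Three colours therefore suffice.

Now let $X=\cl(U)$ be properly coloured, and let $H=G[X'\setminus X]$. This graph is $(c,N)$-thin. It avoids $V_0$, so it has maximum degree at most $\Delta$ and girth at least $g$. Give each of its vertices the list of colours absent from its neighbours in $X$. For $S\subseteq V(H)$, let $e(S,X)$ be the number of edges between $S$ and $X$. The inequality $f(X\cup S)\ge f(X)$ gives
\[
e(S)\le(k-1-\eps)|S|-e(S,X)\le\sum_{x\in S}(\ell(x)-1-\eps).
\]
This is \eqref{eq:slack}, and Theorem \ref{thm:thin} supplies the extension.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
If $|S|\le\ee^{-9}N/c^\alpha$, then $|S|\le s/2$. Apply Lemma \ref{lem:extend} with $U=\emptyset$ and $X'=S\cup\cl(\emptyset)$.
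\end{proof}

\subsection{Width and size of refutations}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first show that $\Width(G)>w-1$, by the usual adversary argument \cite{AD,CRNPR}. Suppose that all clauses of some refutation have length at most $w-1$. For a clause $C$, let $U(C)$ be the set of vertices that it mentions. Call $C$ \emph{violable} if some proper colouring of $G[\cl(U(C))]$ falsifies it. By Lemma \ref{lem:extend} the empty clause is violable. No clause of the initial formula is violable.

Let $C$ be the first violable clause of the refutation. It was derived from two earlier clauses by resolving on some variable $p_{v,i}$. Put $U'=U(C)\cup\{v\}$, so that $|U'|\le w$. By Lemma \ref{lem:extend}, a colouring of $\cl(U(C))$ that falsifies $C$ extends to $\cl(U')$. The extension falsifies one of the two premises, say $C'$. Since $U(C')\subseteq U'$, it restricts to a proper colouring of $\cl(U(C'))$. So $C'$ is violable, contrary to the choice of $C$.

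Thus w.h.p.\ $\Width(G)>\ee^{-8}\Lambda/(4k)-1$. Proposition \ref{prop:upper} bounds the LC search tree, and hence gives $\ln B(G)=O_k(\Lambda)$. By \eqref{eq:chain}, all three quantities in the theorem are $\Theta_k(\Lambda)$. Finally, the formula has $kN$ variables, so the second bound of Ben-Sasson and Wigderson gives $\ln\Res(G)=\Omega_k(\Lambda^2/N)$.
\end{proof}

\section{Summary and Discussion}\label{sec:disc}

For three colours and large fixed $c$, the best backtracking proof of uncolourability has a growth exponent of order $1/(c^2\ln c)$. The random choice analysed in \cite{EM} has the right power of $c$, and it loses a logarithmic factor because it ignores the edges between uncoloured vertices. Looking at the sizes of clusters recovers this factor. No further refinement of the branching rule can improve the exponent by more than a constant factor, whether it uses degrees, a bias between colours, or unlimited computation. Discarding branches that differ by a permutation of the colours does not help either, since it divides the number of leaves by at most $k!$. These statements concern backtracking and resolution only. At large $c$, semidefinite programming certifies uncolourability in polynomial time \cite{Coj}.

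Several questions remain. First, for general resolution, which underlies clause learning, we have determined the order of the width but not that of the logarithm of the size. For $k=3$ the growth exponent now lies between the orders $1/(c^4\ln^2c)$ and $1/(c^2\ln c)$, where the earlier lower bound was $c^{-6-o(1)}$. Secondly, we do not know whether $c^\alpha\ln c$ times the optimal exponent has a limit as $c\to\infty$. Thirdly, the constants of section \ref{sec:thin} grow very quickly, and we make no claim when $c$ grows with $N$.

It would also be interesting to know whether thinness can be dropped from Theorem \ref{thm:thin}. If the bound on the degrees could be dropped as well, the graphs of \cite{AKRWZ} would be asymptotically the sparsest graphs of large girth that are not $k$-colourable, for every $k\ge3$.

\end{document}
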